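\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Iobs}{I_{\mathrm{obs}}}
\newcommand{\Ictrl}{I_{\mathrm{ctrl}}}
\newcommand{\Iint}{I_{\mathrm{int}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sharp Wasserstein Stability of Optimal Inflow Controls for Transport Equations on the Full Control Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the inflow control of a linear transport equation with uncertain velocity and demand, and ask how much is lost by optimizing for a wrong velocity law. G\"ottlich and Schillinger bounded this loss by the squared Wasserstein--1 distance on interior time intervals. We determine the optimal rates for the full objective, which includes two temporal boundary layers. We assume a constant random velocity independent of the demand, a Lipschitz mean demand, and a horizon on which the layers do not overlap. For arbitrary laws the loss is of order $W_1$. If the true density is bounded above and below, it is of order $W_1^{3/2}$ and of order $W_2^2$. For bounded densities with lower tail bounds of order $\gamma\ge2$, we find the rate in every $W_p$, with a transition at $p=\gamma$. No other control improves these worst-case rates. We also obtain full-horizon estimates for the mean-velocity proxy and for piecewise constant controls, and an explicit optimal control for time-dependent velocities correlated with the demand.
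\end{abstract}

\noindent\textbf{Keywords.} Optimal control; transport equation; random travel time; Wasserstein distance; temporal boundary layer

\section{Introduction}

Production lines and supply systems are often described by transport equations \cite{ADR}. The operator chooses the inflow, and the resulting outflow should meet a demand that is not known in advance. If the transport velocity is uncertain too, its probability law enters the optimal inflow. In practice this law has to be estimated or simplified, so one needs to know what an error in the law costs.

For deterministic velocities, explicit optimal inflows under stochastic demand are available on a single line \cite{GKL} and on tree networks with time-dependent velocities \cite{GS22}. The work closest to ours is that of G\"ottlich and Schillinger \cite{GS26}, who treat a random velocity that is constant in time and independent of the demand. They identify the optimal inflow as a conditional mean of the demand \cite[Theorem~3.1]{GS26}. On interior time intervals, they prove that it is Lipschitz in the velocity law for the Wasserstein distance $W_1$, and that a misspecified law costs $O(W_1^2)$ \cite[Theorem~4.3, Corollary~4.4]{GS26}.

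These stability estimates cover only a part of the objective. Near both ends of the control horizon there is a layer in which an inflow reaches the observation window for some velocities and misses it for others. Each layer is as long as the range of possible travel times. In the layers the optimal inflow is a quotient whose denominator may tend to zero and whose numerator involves a discontinuous function of the velocity. The duality argument used in the interior does not apply there.

Related questions arise whenever a measure is conditioned. Sprungk \cite{Sprungk} proves Wasserstein stability of Bayesian posteriors with respect to the prior, for Lipschitz likelihoods and with constants that degenerate with the normalizing factor. Peyre \cite{Peyre} localizes $W_2$ with Lipschitz cut-offs under two-sided density bounds. He also bounds the $\dot H^{-1}$ distance on the line by $W_2$ when only one density is bounded, and our estimates contain a weighted variant of this comparison. For affine mean demand, the control in a layer is given by the mean residual life function, whose estimation from samples is studied in \cite{HW}. We are not aware of earlier results that give the rates below.

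Our main contribution is a sharp stability theorem for the full objective in the model of \cite{GS26}, with Lipschitz mean demand and non-overlapping layers. The excess cost is $O(W_1)$ for arbitrary laws and $O(W_p^{2p/(p+1)})$ if the true law has a bounded density. Suppose in addition that the true law gives mass at least $ky^\gamma$ to the $y$-neighborhood of each endpoint, where $2\le\gamma<\infty$. Then the excess cost is of order
\[
W_p^{2\frac{1+1/\gamma}{1+1/p}}\quad(p<\gamma),\qquad
W_p^2\,|\log W_p|^{1-2/\gamma}\quad(p=\gamma),\qquad
W_p^2\quad(p>\gamma)
\]
for small $W_p$. Nothing is assumed about the approximating law. Lower bounds for affine mean demand show that no choice of control improves any of these rates in the worst case. For strictly monotone mean demand, the quadratic $W_1$ bound fails on the full horizon at \emph{every} law with a continuous density.

We also carry the other two approximation results of \cite{GS26} over to the full horizon. For smooth mean demand, the loss of the mean-velocity proxy is bounded by the third absolute central moment of the velocity, and this order is exact for nonconstant affine mean demand. For bounded densities and Lipschitz mean demand, piecewise constant controls converge at second order, without the Lipschitz hypothesis on the optimizer in \cite[Lemma~4.6]{GS26}. Finally, we extend the control formula to time-dependent velocities correlated with the demand, two cases left open in \cite{GS26}.

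Section~\ref{sec:ref} recalls the model, and Section~\ref{sec:opt} derives the general control formula. Section~\ref{sec:err} contains the stability theorem, the lower bounds and the approximation results. The rates are collected in Section~\ref{sec:sum}, and Section~\ref{sec:con} concludes.

\section{Transport with a constant random velocity}\label{sec:ref}

We use the model of \cite{GS26}. The density $\rho$ satisfies
\begin{equation}\label{eq:pde}
\rho_t+\lambda\rho_x=0,\qquad \rho(x,0)=\rho_0(x),\qquad \lambda\rho(0,t)=u(t),\qquad x\in(0,1),
\end{equation}
with a deterministic inflow $u$, and the outflow is $f^{\mathrm{out}}=\lambda\rho(1,\cdot)$. Fix $0<\lambda_{\min}<\lambda_{\max}$ and put
\[
a=1/\lambda_{\max},\qquad b=1/\lambda_{\min},\qquad w=b-a.
\]
The observation window, the control interval and the interior interval are
\[
\Iobs=[b,T],\qquad \Ictrl=[0,T-a],\qquad \Iint=[w,T-b].
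\]
Given a demand process $D$ with mean $m(s)=\E[D(s)]$, we minimize
\[
H(u)=\int_b^T\E\big[(f^{\mathrm{out}}(s)-D(s))^2\big]\dd s
\]
over measurable functions $u$ on $\Ictrl$. The following hypotheses are used.
\begin{enumerate}
\item[(H1)] The velocity takes values in $[\lambda_{\min},\lambda_{\max}]$, and $T\ge b+w$, so that $\Iint\neq\emptyset$.
\item[(H2)] The demand is nonnegative, jointly measurable and in $L^2(\Omega\times(0,T))$.
\item[(H3)] The velocity is constant in time and independent of $D$.
\item[(H4)] The mean demand is Lipschitz on $\Iobs$ with constant $L$.
\end{enumerate}

Under (H3), let $\eta$ be the law of the travel time $\tau=1/\lambda\in[a,b]$. The optimal inflow is
\begin{equation}\label{eq:ueta}
u_\eta(t)=\frac{\E[\one_{\{t+\tau\in\Iobs\}}\,m(t+\tau)]}{q_\eta(t)},\qquad q_\eta(t)=\mathbb P(t+\tau\in\Iobs),
\end{equation}
and the excess cost of a control $u$ is
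\begin{equation}\label{eq:R}
R_\eta(u):=H(u)-H(u_\eta)=\int_{\Ictrl}q_\eta\,|u-u_\eta|^2\dd t.
\end{equation}
For continuous densities, these are (3.3) and (4.1) of \cite{GS26}. For general laws they follow from Theorem~\ref{thm:opt} below.

We have $q_\eta=1$ on $\Iint$. We call $[0,w)$ the \emph{initial layer} and $(T-b,T-a]$ the \emph{final layer}. Since $u_\eta$ will be applied under other laws, we also need its values where $q_\eta=0$. There we set $u_\eta=m(b)$ in the initial layer and $u_\eta=m(T)$ in the final layer.

For a second travel-time law $\zeta$ on $[a,b]$ and $1\le p\le\infty$, we write $W_p=W_p(\eta,\zeta)$ for the Wasserstein distance. If $\mu,\nu$ are the corresponding velocity laws, then
\[
\lambda_{\max}^{-2}W_p(\mu,\nu)\le W_p(\eta,\zeta)\le\lambda_{\min}^{-2}W_p(\mu,\nu).
\]
All rates are therefore the same for velocities and travel times. Under (H4), Kantorovich--Rubinstein duality gives the interior estimate of \cite[Theorem~4.3, Remark~4.5]{GS26},
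\begin{equation}\label{eq:int}
|u_\eta(t)-u_\zeta(t)|\le LW_1,\qquad t\in\Iint.
\end{equation}

\section{Time-dependent random velocity and optimal inflow control}\label{sec:opt}

In this section we drop (H3). The velocity $\lambda(t,\omega)$, $t\ge0$, is jointly measurable and may depend on the demand in any way. As in the deterministic case \cite[Section~4.1]{GS22}, we solve \eqref{eq:pde} along characteristics. Material injected at time $t$ arrives at the time $A(t)\in[t+a,t+b]$ given by
\[
\int_t^{A(t)}\lambda(s)\dd s=1.
\]
The map $A$ is increasing and bi-Lipschitz. Differentiating its defining relation, and using that $\rho$ is constant along characteristics, we find for almost every $t$
\[
A'(t)=\frac1{g(t)},\qquad f^{\mathrm{out}}(A(t))=g(t)u(t),\qquad\text{where } g(t)=\frac{\lambda(A(t))}{\lambda(t)}.
\]
Define
\[
q(t)=\E\big[\one_{\{A(t)\in\Iobs\}}\,g(t)\big],\qquad M(t)=\E\big[\one_{\{A(t)\in\Iobs\}}\,D(A(t))\big].
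\]

\begin{theorem}[Optimal inflow for time-dependent velocities]\label{thm:opt}
Assume \emph{(H1)} and \emph{(H2)}. Then $H$ is minimized by $u^*=M/q$, which is the unique minimizer almost everywhere on $\{q>0\}$. For every measurable $u$,
\[
H(u)=H(u^*)+\int_{\Ictrl}q\,|u-u^*|^2\dd t.
\]
\end{theorem}

\begin{proof}
Since $A(0)\le b$ and $A(T-a)\ge T$, we may substitute $s=A(t)$ pathwise. This gives
\[
\E\int_b^T(f^{\mathrm{out}})^2\dd s=\int_{\Ictrl}qu^2\dd t,
\]
so $H(u)$ is finite exactly when the right-hand side is. In that case the same substitution yields
\[
H(u)=\int_{\Ictrl}(qu^2-2Mu)\dd t+\E\int_b^TD^2\dd s.
\]
By Cauchy--Schwarz, $M^2\le q\,\E[\one_{\{A\in\Iobs\}}D(A)^2/g]$. Hence $M=0$ where $q=0$, and $\int q(u^*)^2\dd t\le\E\int_b^TD^2\dd s<\infty$. Completing the square proves the claim.
\end{proof}

The optimal inflow is thus the conditional mean of the demand at arrival, divided by the conditional mean of the flux amplification $g$. Under (H3) we have $g=1$ and recover \eqref{eq:ueta} and \eqref{eq:R}.

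\section{Error analysis on the full control horizon}\label{sec:err}

We assume (H1)--(H4) in Sections~\ref{sec:layer}--\ref{sec:disc} and return to time-dependent velocities in Section~\ref{sec:path}. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{A representation of the boundary error}\label{sec:layer}

Reflecting the travel times by $r\mapsto a+b-r$ and replacing $m$ by $m(b+T-\cdot)$ exchanges the two layers. This preserves $L$, the Wasserstein and Kolmogorov distances, and the classes of laws introduced below. It therefore suffices to estimate the initial layer.

We parametrize this layer by $t=b-x$ with $x\in(a,b]$. Then $t+\tau\in\Iobs$ if and only if $\tau\ge x$. Put
\[
S(x)=\eta((x,b]),\qquad G(x)=\zeta((x,b]),\qquad \Delta=S-G,\qquad \delta=\sup|\Delta|,
\]
and
\[
v_\eta(x)=u_\eta(b-x)-m(b),\qquad d=|v_\eta-v_\zeta|,\qquad N(x)=\int_x^b|\Delta|\dd r.
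\]
The layer contributes $\int_a^bSd^2\dd x$ to $R_\eta(u_\zeta)$. Where $S(x)>0$, let
\[
e(x)=\frac1{S(x)}\int_x^bS(r)\dd r=\E[\tau-x\mid\tau>x]\le b-x.
\]
We split $\{S>0\}$ into $X_1=\{|\Delta|\le S/2\}$ and $X_2=\{|\Delta|>S/2\}$.

\begin{lemma}[Boundary error]\label{lem:layer}
For almost every $x$ with $S(x)>0$, we have $|v_\eta|\le Le$ and
\begin{equation}\label{eq:point}
Sd\le L\big((b-x)|\Delta|+N\big),\qquad \big|\,Gd-|v_\eta\Delta|\,\big|\le LN.
\end{equation}
Moreover, $\int_a^bSd^2\dd x\le L^2(8Z_1+8Z_2+Z_3)$, where
\[
Z_1=\int_{X_1}\frac{e^2\Delta^2}{S}\dd x,\qquad Z_2=\int_{X_1}\frac{N^2}{S}\dd x,\qquad Z_3=\int_{X_2}(b-x)^2S\dd x.
\]
\end{lemma}

\begin{proof}
Let $x$ be an atom of neither law. By Fubini's theorem,
\[
S(x)v_\eta(x)=\int_{(x,b]}\big(m(b+r-x)-m(b)\big)\,\eta(\mathrm dr)=\int_x^bm'(b+r-x)S(r)\dd r,
\]
so $|v_\eta|\le Le$. The same identity holds for $\zeta$, also when $G(x)=0$. Thus $B:=Sv_\eta-Gv_\zeta$ satisfies $|B|\le LN$, and
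\[
S(v_\zeta-v_\eta)=v_\zeta\Delta-B,\qquad G(v_\zeta-v_\eta)=v_\eta\Delta-B.
\]
Both controls take values in $m([b,2b-x])$ at time $b-x$. Hence $|v_\zeta|$ and $d$ are at most $L(b-x)$, and \eqref{eq:point} follows.

On $X_1$ we have $G\ge S/2$, so $Sd^2\le4(Gd)^2/S\le8L^2(e^2\Delta^2+N^2)/S$. On $X_2$ we use $d\le L(b-x)$.
\end{proof}

To relate these integrals to $W_p$, we use the tail quantile
\[
Q_\eta(s)=\min\{x\in[a,b]:S(x)\le s\},\qquad 0<s<1,
\]
and set $\xi=|Q_\eta-Q_\zeta|$. The monotone coupling is optimal on the line, so $W_p=\|\xi\|_{L^p(0,1)}$; see \cite[Section~2.2]{Villani}. Let
\[
\Gamma=\big\{(x,s)\in[a,b]\times(0,1):\ \min(S,G)(x)\le s<\max(S,G)(x)\big\}.
\]
Since $S(x)>s$ if and only if $x<Q_\eta(s)$, the section of $\Gamma$ at fixed $s$ is an interval with endpoints $Q_\eta(s)$ and $Q_\zeta(s)$. Its length is $\xi(s)$. The section at fixed $x$ has length $|\Delta(x)|$. In particular, $W_1=\int_a^b|\Delta|\dd x$.

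\begin{lemma}[Quantile estimates]\label{lem:quant}
Let $1\le p\le\infty$ and $\theta=1-1/p$. For all $z>0$,
\begin{equation}\label{eq:tail}
\int_{\{\max(S,G)\le z\}}|\Delta|\dd x\le\int_0^{\min(z,1)}\xi\dd s\le z^\theta W_p.
\end{equation}
If $\eta$ has a density bounded by $K$, then
\begin{equation}\label{eq:kolm}
|s-S(x)|\le K\xi(s)\ \text{ for }(x,s)\in\Gamma,\qquad \delta\le2(KW_p)^{p/(p+1)},
\end{equation}
where $p/(p+1)=1$ for $p=\infty$.
\end{lemma}

\begin{proof}
The first integral in \eqref{eq:tail} is the area of a subset of $\Gamma\cap\{s<z\}$. The second inequality is H\"older's.

If $\eta$ has a density bounded by $K$, then $S$ is $K$-Lipschitz and $S(Q_\eta(s))=s$. This gives the first bound in \eqref{eq:kolm}. For $p<\infty$, integrate its $p$th power over the section at $x$ to obtain $|\Delta(x)|^{p+1}\le(p+1)K^pW_p^p$. For $p=\infty$, take the essential supremum over that section.
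\end{proof}

Bounds of the Kolmogorov distance $\delta$ as in \eqref{eq:kolm} are well known; see \cite{GL,PP}.

\subsection{Stability with respect to the velocity distribution}

For $2\le\gamma<\infty$, let $\mathcal P_\gamma(K,k)$ be the class of laws on $[a,b]$ that have a density bounded by $K$ and satisfy
\begin{equation}\label{eq:class}
\eta([a,a+y])\ge ky^\gamma,\qquad \eta([b-y,b])\ge ky^\gamma,\qquad 0\le y\le w,
\end{equation}
with $k>0$. The class $\mathcal P_\infty(K,k)$ is defined by the density bound alone. Every law with a continuous density on $[a,b]$, as assumed in \cite{GS26}, lies in such a class. We put $\Phi_{\gamma,p}(0)=0$ and, for $\varepsilon>0$,
\[
\Phi_{\gamma,p}(\varepsilon)=
\begin{cases}
\varepsilon^{2(1+1/\gamma)/(1+1/p)},&p<\gamma,\\
\varepsilon^2\big(\log(2+1/\varepsilon)\big)^{1-2/\gamma},&p=\gamma<\infty,\\
\varepsilon^2,&p>\gamma\ \text{ or }\ p=\gamma=\infty.
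\end{cases}
\]

\begin{theorem}[Stability on the full control horizon]\label{thm:main}
Assume \emph{(H1)--(H4)}. Let $\eta,\zeta$ be arbitrary laws on $[a,b]$ and let $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] We have
\begin{align}
\int_{\Ictrl}q_\eta|u_\eta-u_\zeta|\dd t&\le L\,|\Ictrl|\,W_1,\label{eq:L1}\\
R_\eta(u_\zeta)&\le L^2|\Iint|\,W_1^2+92L^2w^2\,\delta^{1-1/p}\,W_p.\label{eq:master}
\end{align}
In particular, $R_\eta(u_\zeta)\le L^2w(|\Iint|+92w)W_1$.
\item[(b)] If $\eta\in\mathcal P_\gamma(K,k)$ with $2\le\gamma\le\infty$, then
\[
R_\eta(u_\zeta)\le C\,\Phi_{\gamma,p}(W_p),
\]
where $C$ depends only on $L,T,a,b,K,k,\gamma,p$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $W=W_p$ and $\theta=1-1/p$, and we may assume $\eta\ne\zeta$. For $x\in X_1$ and $r\ge x$ we have $\max(S,G)(r)\le2S(x)$. Together with \eqref{eq:tail}, this gives
\begin{equation}\label{eq:N}
N\le(2S)^\theta W\quad\text{and}\quad N\le(b-x)\min(\delta,2S)\qquad\text{on }X_1.
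\end{equation}

\emph{Step 1: proof of} (a). By \eqref{eq:point} and Fubini's theorem,
\[
\int_a^bSd\dd x\le L\int_a^b\big((b-r)+(r-a)\big)|\Delta(r)|\dd r=LwW_1.
\]
Adding the final layer and \eqref{eq:int} proves \eqref{eq:L1}, because $|\Iint|+2w=|\Ictrl|$.

Next we bound the integrals of Lemma~\ref{lem:layer}. On $X_2$ we have $S<2|\Delta|$ and $\max(S,G)\le3\delta$. So \eqref{eq:tail} gives $Z_3\le6w^2\delta^\theta W$.

Multiply the two bounds in \eqref{eq:N} and use $\min(\delta,2S)\le\delta^\theta(2S)^{1-\theta}$. This yields $N^2/S\le2(b-x)\delta^\theta W$, hence $Z_2\le w^2\delta^\theta W$.

On $X_1$ we have $e\le w$ and $|\Delta|\le\delta^\theta S^{1-\theta}$. Inserting the definition of the remaining factor $e$ gives
\[
Z_1\le w\delta^\theta\int_{X_1}eS^{-\theta}|\Delta|\dd x
=w\delta^\theta\int_a^bS(r)\int_{X_1\cap[a,r]}\frac{|\Delta(x)|}{S(x)^{1+\theta}}\dd x\dd r.
\]
Write $S(x)^{-1-\theta}=(1+\theta)\int_{S(x)}^\infty z^{-2-\theta}\dd z$ and note that $S(x)\ge S(r)$ for $x\le r$. For $S(r)>0$, the inner integral is then at most
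\[
(1+\theta)\int_{S(r)}^\infty z^{-2-\theta}\int_{X_1\cap\{S\le z\}}|\Delta|\dd x\dd z
\le(1+\theta)2^\theta W\int_{S(r)}^\infty\frac{\mathrm dz}{z^2}\le\frac{4W}{S(r)},
\]
where we applied \eqref{eq:tail} at level $2z$. Thus $Z_1\le4w^2\delta^\theta W$.

Each layer therefore contributes at most $(32+8+6)L^2w^2\delta^\theta W$. With \eqref{eq:int}, this proves \eqref{eq:master}. The last assertion of (a) is the case $p=1$, since $W_1\le w$.

\emph{Step 2: reduction of} (b). The excess cost is bounded by $L^2w^2T$, so we may assume $W\le1/2$. Then $W_1^2\le W^2\le\Phi_{\gamma,p}(W)$, which takes care of the interior. For $\gamma=\infty$, the claim follows by inserting \eqref{eq:kolm} into \eqref{eq:master}.

Now let $\gamma<\infty$ and $\beta=1/\gamma\le1/2$. By \eqref{eq:class}, $b-x\le(S/k)^\beta$. Put $\Delta_*=\min(|\Delta|,S/2)$. Then $\Delta_*=|\Delta|$ on $X_1$ and $S=4\Delta_*^2/S$ on $X_2$, so
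\[
Z_1+Z_3\le4k^{-2\beta}\int_{\{S>0\}}S^{2\beta-1}\Delta_*^2\dd x.
\]
The section of $\Gamma$ at $x$ has $S(x)$ as an endpoint. Therefore
\[
\Delta_*(x)^2=2\int\one_\Gamma(x,s)\,\one_{\{|s-S(x)|\le S(x)/2\}}\,|s-S(x)|\dd s.
\]
Where this integrand is nonzero, we have $S(x)/2\le s\le3S(x)/2$. Hence $S(x)^{2\beta-1}\le\frac32s^{2\beta-1}$ and, by \eqref{eq:kolm}, $|s-S(x)|\le\min(s,\delta,K\xi(s))$. Integrating first in $x$, we obtain
\[
Z_1+Z_3\le12k^{-2\beta}Y,\qquad Y:=\int_0^1s^{2\beta-1}\xi\,\min(s,\delta,K\xi)\dd s.
\]
For any $\sigma\in(0,1)$, splitting this integral and using \eqref{eq:tail} gives
\begin{equation}\label{eq:Y}
Y\le\sigma^{2\beta+\theta}W+\int_\sigma^1s^{2\beta-1}\xi\,\min(\delta,K\xi)\dd s.
\end{equation}

\emph{Step 3: the case $p\ge2$.} By \eqref{eq:N} with exponent $2$, we have $N^2\le2SW_2^2$ on $X_1$. So $Z_2\le2wW^2$. Define $r\in[1,\infty]$ by $1/r=1-2/p$. H\"older's inequality in \eqref{eq:Y} gives
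\[
Y\le\sigma^{2\beta+\theta}W+KW^2\,\|s^{2\beta-1}\|_{L^r(\sigma,1)}.
\]
If $p>\gamma$, then $(1-2\beta)r<1$. The norm stays bounded as $\sigma\to0$, and $Y\le CW^2$.

If $p=\gamma$, the norm equals $(\log(1/\sigma))^{1-2/\gamma}$. Since $2\beta+\theta=1+\beta$, the choice $\sigma=W$ gives $Y\le C\Phi_{\gamma,\gamma}(W)$.

If $p<\gamma$, the norm is at most $C\sigma^{2\beta-2/p}$. We choose $\sigma$ by
\begin{equation}\label{eq:sigma}
W=\sigma^{1+1/p},\qquad\text{so that}\qquad\sigma^\theta W=\sigma^2,\quad\Phi_{\gamma,p}(W)=\sigma^{2+2\beta}.
\end{equation}
Both terms are then at most $C\sigma^{2+2\beta}$.

\emph{Step 4: the case $p<2$.} Choose $\sigma$ by \eqref{eq:sigma} again. By \eqref{eq:kolm}, $\delta\le C\sigma$, and so $\min(\delta,K\xi)\le C\sigma^{2-p}\xi^{p-1}$. Since $W^p=\sigma^{p+1}$, \eqref{eq:Y} gives
\[
Y\le\sigma^{2+2\beta}+C\sigma^{2\beta-1}\sigma^{2-p}W^p\le C\sigma^{2+2\beta}.
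\]
It remains to bound $Z_2$. On $X_1\cap\{S>\sigma\}$, \eqref{eq:N} and $\theta<1/2$ yield
\[
N^2/S\le2\sigma^{1-2/p}W^2=2\sigma^3\le2\sigma^{2+2\beta}.
\]
On $X_1\cap\{S\le\sigma\}$, \eqref{eq:N} yields $N^2/S\le2(b-x)N\le4(b-x)\sigma^2$. On this set we also have $b-x\le(\sigma/k)^\beta$. Integration gives $Z_2\le(2w+2k^{-2\beta})\sigma^{2+2\beta}$.

In all cases, Lemma~\ref{lem:layer} now proves (b).
\end{proof}

The case $\gamma=2$ covers, for example, uniformly distributed velocities.

\begin{corollary}[Densities bounded above and below]\label{cor:two}
Assume \emph{(H1)--(H4)} and let the density of $\eta$ lie between two positive constants on $[a,b]$. Then, for all $\zeta$ and with $C$ independent of $\zeta$,
\[
R_\eta(u_\zeta)\le C\min\big(W_1^{3/2},\,W_2^2\big).
\]
\end{corollary}

\begin{proof}
Since $y\ge y^2/w$ on $[0,w]$, condition \eqref{eq:class} holds with $\gamma=2$. Apply Theorem~\ref{thm:main}(b) with $p=1$ and $p=2$.
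\end{proof}

For such laws the quadratic performance bound thus extends to the full objective if $W_1$ is replaced by $W_2$.

\subsection{Optimality of the rates}

One might hope to do better with a control other than $u_\zeta$, such as a distributionally robust one. To exclude this we follow Le Cam's two-point method \cite[Chapter~2]{Tsy} and consider
\[
\mathcal E(\eta,\zeta)=\inf_u\big(R_\eta(u)+R_\zeta(u)\big)\le R_\eta(u_\zeta).
\]
Every control loses at least $\mathcal E/2$ under one of the two laws. By \eqref{eq:R},
\begin{equation}\label{eq:two}
\mathcal E(\eta,\zeta)\ge\frac12\int_a^b\min(S,G)\,d^2\dd x.
\end{equation}

\begin{lemma}[Local perturbations]\label{lem:pert}
Let $\eta$ have a continuous density $f$. Let $J_j=[x_j,x_j+l_j]\subset(a,b)$ be finitely many disjoint intervals, numbered from left to right, with $f\ge f_j>0$ and $|v_\eta|\ge\kappa_j$ on $J_j$. Suppose that
\begin{equation}\label{eq:adm}
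0<h_j\le\frac{f_jl_j}{2\pi},\qquad L\sum_{i\ge j}h_il_i\le\frac{\kappa_jh_j}4\qquad\text{for all }j.
\end{equation}
Then there is a law $\zeta$ with a continuous density between $f/2$ and $3f/2$ such that
\[
W_p\le\Big(\sum_j\eta(J_j)\,(h_j/f_j)^p\Big)^{1/p},\qquad
\mathcal E(\eta,\zeta)\ge\frac1{144}\sum_j\frac{l_j\kappa_j^2h_j^2}{S(x_j)}.
\]
For $p=\infty$, the first bound reads $W_\infty\le\max_jh_j/f_j$.
\end{lemma}

\begin{proof}
Set $G(x)=S(x)+h_j\sin^2(\pi(x-x_j)/l_j)$ on $J_j$ and $G=S$ elsewhere. By \eqref{eq:adm}, $-G'$ is a continuous probability density between $f/2$ and $3f/2$. It defines $\zeta$, and $S\le G\le3S/2$.

For $s$ in the interior of the interval $S(J_j)$, which has length $\eta(J_j)$, both quantiles lie in $J_j$. Thus
\[
f_j\xi(s)\le|S(Q_\zeta(s))-S(Q_\eta(s))|=|\Delta(Q_\zeta(s))|\le h_j.
\]
For almost all other $s$ we have $\xi(s)=0$. This proves the bound for $W_p$.

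On the middle half of $J_j$ we have $|\Delta|\ge h_j/2$ and $LN\le\kappa_jh_j/4$. By \eqref{eq:point}, $Gd\ge\kappa_jh_j/4$ there. Hence $Sd^2\ge\kappa_j^2h_j^2/(36S(x_j))$, and \eqref{eq:two} completes the proof.
\end{proof}

\begin{theorem}[Lower bounds for all controls]\label{thm:low}
Assume \emph{(H1)--(H4)} and fix $1\le p\le\infty$. In each of the following cases there is $c>0$ such that, for all small $\varepsilon>0$, laws $\eta,\zeta$ with continuous densities, $W_p\le\varepsilon$ and the stated properties exist.
\begin{enumerate}
\item[(a)] Let $\eta$ be any given law with a continuous density $f$. Suppose that $f(x_0)>0$ and $u_\eta(b-x_0)\ne m(b)$ for some $x_0\in(a,b)$, which is always true if $m$ is strictly monotone. Then $\mathcal E(\eta,\zeta)\ge c\,\varepsilon^{\min(2,\,3p/(p+1))}$.
\item[(b)] Let $m(s)=s$. Then $\mathcal E(\eta,\zeta)\ge c\,\varepsilon$.
\item[(c)] Let $m(s)=s$ and $2\le\gamma\le\infty$. Then $\mathcal E(\eta,\zeta)\ge c\,\Phi_{\gamma,p}(\varepsilon)$ and $\eta,\zeta\in\mathcal P_\gamma(K,k)$, with suitable $K,k$ depending only on $\gamma$ and $w$.
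\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to achieve $W_p\le C\varepsilon$, since replacing $\varepsilon$ by $\varepsilon/C$ changes the rates by bounded factors only.

\emph{Part} (a). We have $S(x_0)>0$, so $v_\eta$ is continuous near $x_0$. Put $f_1=f(x_0)/2$ and $\kappa_1=|v_\eta(x_0)|/2$. There is $l_0>0$ such that Lemma~\ref{lem:pert} applies to the single interval $[x_0,x_0+l]$ whenever $l\le l_0$ and $h\le f_1l/(2\pi)$. It gives
\[
W_p\le Chl^{1/p},\qquad\mathcal E\ge clh^2.
\]
For $p<2$, take $l=\varepsilon^{p/(p+1)}$ and $h=f_1l/(2\pi)$. For $p\ge2$, take $l=l_0$ and $h=\varepsilon$.

From now on $m(s)=s$, so that $L=1$ and $v_\eta=e$. Let $\chi_{x,l}$ be the law whose continuous density equals $1/(2l)$ on $[x,x+l]$, vanishes outside $[x-l,x+2l]$, and is affine in between.

\emph{Part} (b), \emph{and part} (c) \emph{for $\gamma=\infty$.} Fix laws $\eta_-$ and $\eta_+$ with continuous densities, supported in the first and the last quarter of $[a,b]$. For $0<s\le1/2$, $0<l\le w/64$ and $x_1=a+w/2$, put
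\[
\eta=(1-2s)\eta_-+s\,\chi_{x_1,l}+s\,\eta_+.
\]
On $J_1=[x_1,x_1+l]$ we have $f=s/(2l)$, $S\le2s$ and $\int_x^bS\dd r\ge sw/8$. Hence $e\ge w/16$ there. Lemma~\ref{lem:pert} applies with $h_1=s/(4\pi)$ and gives
\[
W_p\le ls^{1/p},\qquad\mathcal E\ge cls.
\]
The choice $s=1/2$, $l=\varepsilon$ proves (b). The choice $s=l=\varepsilon^{p/(p+1)}$ keeps the densities uniformly bounded and proves (c) for $\gamma=\infty$.

\emph{Part} (c) \emph{for $\gamma<\infty$.} Let $\eta_0$ be the law with $\eta_0((x,b])=((b-x)/w)^\gamma$. It has a continuous density bounded by $\gamma/w$ and satisfies \eqref{eq:class} with $k=w^{-\gamma}$. For $p>\gamma$, the construction in (a) applied to $\eta_0$ proves the claim.

For $p\le\gamma$, put $y_j=2^{-j}$, $s_j=y_j^\gamma$, $x_j=b-y_j$, $J_j=[x_j,x_j+s_j]$ and
\[
\eta=\Big(1-\sum_{j=j_0}^ns_j\Big)\eta_0+\sum_{j=j_0}^ns_j\,\chi_{x_j,s_j}.
\]
Since $s_j\le y_j^2$, we can fix $j_0$ so large that $\sum s_j\le1/2$, that $s_j\le y_j/8$, and that the added laws have disjoint supports in $(a,b)$. Then $\eta$ and all its perturbations from Lemma~\ref{lem:pert} lie in $\mathcal P_\gamma(K,k)$ with $K=2\gamma/w+1$ and $k=w^{-\gamma}/4$.

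On $J_j$ we have
\[
f\ge\tfrac12,\qquad S\le(w^{-\gamma}+2)s_j,\qquad\int_x^bS\dd r\ge\frac{(y_j/2)^{\gamma+1}}{2(\gamma+1)w^\gamma}.
\]
Hence $e\ge c_0y_j$ on $J_j$, with $c_0$ depending only on $\gamma$ and $w$. Enlarge $j_0$ so that $8s_j\le c_0y_j$ for $j\ge j_0$. We apply Lemma~\ref{lem:pert} to a subfamily of the $J_j$, with $f_j=1/2$, $l_j=s_j$ and $\kappa_j=c_0y_j$. Condition \eqref{eq:adm} holds if $h_j\le s_j/(4\pi)$ and $\sum_{i\ge j}h_is_i\le2h_js_j$. Since $\eta(J_j)\le S(x_j)\le Cs_j$, we then obtain
\[
W_p^p\le C\sum_js_jh_j^p,\qquad\mathcal E\ge c\sum_jy_j^2h_j^2.
\]

For $p<\gamma$, let $n$ be the smallest integer with $s_n^{1+1/p}\le\varepsilon$. Perturb only on $J_n$, with $h_n=s_n/(4\pi)$. This gives $W_p\le C\varepsilon$ and $\mathcal E\ge cs_n^{2+2/\gamma}\ge c\,\Phi_{\gamma,p}(\varepsilon)$.

For $p=\gamma$, let $n$ be the largest integer with $y_ns_n\ge4\pi\varepsilon$. Then $n'=n-j_0+1\ge c\log(1/\varepsilon)$. Perturb on all $n'$ intervals, with
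\[
h_j=\varepsilon\,(n')^{-1/\gamma}/y_j\le s_j/(4\pi).
\]
The products $h_js_j$ decrease geometrically with ratio $2^{1-\gamma}\le1/2$, so \eqref{eq:adm} holds. We obtain $W_\gamma\le C\varepsilon$ and $\mathcal E\ge c\,\varepsilon^2(n')^{1-2/\gamma}\ge c\,\Phi_{\gamma,\gamma}(\varepsilon)$.
\end{proof}

Parts (b) and (c) show that the rates for $R_\eta(u_\zeta)$ in Theorem~\ref{thm:main} are optimal, including the logarithm. Part (a) concerns a fixed true law. With $p=1$ it rules out a bound $R_\eta(u_\zeta)\le CW_1^2$ at that law. If its density is also positive on $[a,b]$, both exponents of Corollary~\ref{cor:two} are exact at that law.

\subsection{Error of the mean-velocity proxy}

Let $\bar\lambda=\E[\lambda]$ and $\tau_0=1/\bar\lambda$. The proxy of \cite{GS26} is $\bar u(t)=m(t+\tau_0)$ for $t+\tau_0\in\Iobs$. We continue it by $m(b)$ to the left and by $m(T)$ to the right, so that $\bar u=u_\zeta$ for the point mass $\zeta$ at $\tau_0$. Its interior loss is $O(\Var(\lambda)^2)$ by \cite[Lemma~4.2]{GS26}.

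\begin{proposition}[Proxy error on the full horizon]\label{prop:proxy}
Assume \emph{(H1)--(H4)} and $m\in C^2(\Iobs)$. Then
\[
R_\eta(\bar u)\le C\,\E|\lambda-\bar\lambda|^3,
\]
with $C$ independent of the velocity law. If $m$ is affine with slope $\pm L$, then
\[
R_\eta(\bar u)\ge\frac{L^2}{12\lambda_{\max}^6}\,\E|\lambda-\bar\lambda|^3.
\]
\end{proposition}

\begin{proof}
Put $V_j=\E|\tau-\tau_0|^j$ and note that
\[
\lambda_{\max}^{-2}|\lambda-\bar\lambda|\le|\tau-\tau_0|\le\lambda_{\min}^{-2}|\lambda-\bar\lambda|.
\]
Extend $m$ affinely from $\Iobs$ to a function with Lipschitz derivative on $\mathbb R$, and let $U_t=m(t+\tau)-m(t+\tau_0)$. As in \cite{GS26}, Taylor expansion in $\lambda$ about $\bar\lambda$ gives $|\E U_t|\le C\Var(\lambda)$ for all $t$. Hence $|\E U_t|^2\le CV_3^{4/3}\le CV_3$, which bounds the interior part.

Consider the initial layer, with $t=b-x$. For $x>\tau_0$ we have $v_\zeta=0$, so $Sd^2\le L^2Se^2\le L^2\E(\tau-x)_+^2$. The integral over these $x$ is at most $L^2V_3/3$.

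For $x<\tau_0$ we have $Sd=|\E[U_t\one_{\{\tau>x\}}]|$ almost everywhere, and thus $Sd^2\le L^2V_2$. If $S(x)\le1/2$, then $\tau_0-x\le2V_1$. Such $x$ therefore contribute at most $2L^2V_1V_2\le2L^2V_3$. If $S(x)>1/2$, then
\[
Sd^2\le2(Sd)^2\le4|\E U_t|^2+4L^2V_1\,\E\big[(\tau_0-\tau)\one_{\{\tau\le x\}}\big].
\]
The integral of the last expectation over $x<\tau_0$ is at most $V_2$. These bounds and their reflections prove the upper estimate.

If $m$ is affine, then $d=Le$ for $x>\tau_0$. Let $V_+=\E(\tau-\tau_0)_+^3$. By Fubini's theorem,
\[
V_+=3\int_{\tau_0}^b(x-\tau_0)^2S\dd x=6\int_{\tau_0}^b(x-\tau_0)Se\dd x.
\]
Cauchy--Schwarz gives $V_+^2\le12V_+\int_{\tau_0}^bSe^2\dd x$. So the initial layer contributes at least $L^2V_+/12$. The final layer contributes at least $L^2\E(\tau_0-\tau)_+^3/12$ by reflection, and adding the two proves the lower estimate.
\end{proof}

Take $\lambda=\bar\lambda+\sigma\Xi$ with a fixed bounded, centered and nonzero random variable $\Xi$, and let $\sigma\to0$. For nonconstant affine $m$, the full loss is then of exact order $\Var(\lambda)^{3/2}$, so the layers dominate the interior.

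\subsection{Error for the discrete controls}\label{sec:disc}

Let $\Pi$ be a partition of $\Ictrl$ with mesh size $|\Pi|$, and let $u^\Pi$ minimize $H$ among the controls that are constant on its cells. In \cite[Lemma~4.6]{GS26}, the global rate $O(|\Pi|^2)$ is proved under the additional hypothesis that $u_\eta$ is Lipschitz on $\Ictrl$. This hypothesis can be removed.

\begin{proposition}[Global second-order convergence]\label{prop:disc}
Assume \emph{(H1)--(H4)} and let $\eta$ have a density $f\le K$. Then, for every partition,
\[
R_\eta(u^\Pi)\le L^2\big(T-b+2Kw^2\big)\,|\Pi|^2.
\]
\end{proposition}

\begin{proof}
In the initial layer,
\[
S(x)v_\eta(x)=\E\big[m(b+(\tau-x)_+)-m(b)\big].
\]
This function is Lipschitz, and its derivative is bounded by $LS(x)$ almost everywhere. Hence $v_\eta$ is locally Lipschitz on $\{S>0\}$, with $|v_\eta'|\le L(1+ef/S)$. It follows that $S|v_\eta'|^2\le2L^2(S+Kw\,ef/S)$. By Fubini's theorem,
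\[
\int_{\{S>0\}}\frac{ef}S\dd x=\int_{\{S>0\}}S(r)\int_a^r\frac{f}{S^2}\dd x\dd r=\int_{\{S>0\}}(1-S(r))\dd r\le w.
\]
The final layer is analogous. On $\Iint$ we have $|u_\eta'|\le L$, and $u_\eta$ is continuous at the endpoints of $\Iint$. Since $\int q_\eta\dd t=T-b$, we obtain
\[
\int_{\{q_\eta>0\}}q_\eta|u_\eta'|^2\dd t\le2L^2(T-b)+4L^2Kw^2.
\]

The weight $q_\eta$ is continuous, first nondecreasing and then nonincreasing. On a closed cell $I$ where it does not vanish identically, let $t_*$ be a maximum point. For $t\in I$, we have $q_\eta\ge q_\eta(t)$ between $t$ and $t_*$. Cauchy--Schwarz therefore gives
\[
q_\eta(t)\,|u_\eta(t)-u_\eta(t_*)|^2\le|t-t_*|\int_{I\cap\{q_\eta>0\}}q_\eta|u_\eta'|^2\dd s.
\]
Use the value $u_\eta(t_*)$ on $I$ as a competitor in \eqref{eq:R}. Since $\int_I|t-t_*|\dd t\le|\Pi|^2/2$, summing over the cells proves the claim.
\end{proof}

\subsection{Stability for time-dependent velocities}\label{sec:path}

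We return to the setting of Theorem~\ref{thm:opt} and put $\hat m(s)=\E[D(s)\mid\lambda]$, where we condition on the whole velocity path. Let $\mathcal X$ be the set of pairs $(\lambda,\hat m)$ of $L$-Lipschitz functions on $[0,T]$ with $\lambda_{\min}\le\lambda\le\lambda_{\max}$ and $0\le\hat m\le m_{\max}$. We continue them as constants after $T$ and equip $\mathcal X$ with the sum of the two supremum distances.

Suppose that $(\lambda,\hat m)$ is a random element of $\mathcal X$ with law $P$. The outflow is a function of the velocity path, so $D$ may be replaced by $\hat m$ in the definition of $M$. The optimal control thus depends only on $P$. We denote it by $u_P$, with value $0$ where $q=0$, and write $R_P$ for the excess cost.

\begin{proposition}[Stability with respect to the path law]\label{prop:path}
Assume \emph{(H1)} and \emph{(H2)}. Let $P,\tilde P$ be laws on $\mathcal X$ with Wasserstein--1 distance $\mathcal W$. Then
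\[
\|u_P-u_{\tilde P}\|_{L^\infty(\Iint)}\le C\mathcal W,\qquad R_P(u_{\tilde P})\le C\mathcal W,
\]
where $C$ depends only on $L,m_{\max},T,a,b$.
\end{proposition}

\begin{proof}
Take two elements of $\mathcal X$ at distance $\varepsilon$, and mark the second by a tilde. Then
\[
\lambda_{\min}|A(t)-\tilde A(t)|\le\Big|\int_{A(t)}^{\tilde A(t)}\tilde\lambda\dd s\Big|=\Big|\int_t^{A(t)}(\lambda-\tilde\lambda)\dd s\Big|\le b\varepsilon.
\]
Hence the two values of $g(t)$ differ by at most $C\varepsilon$, and so do the two values of $\hat m(A(t))$. The indicators of arrival in $\Iobs$ agree on $\Iint$. Elsewhere they can differ only if $A(t)$ is within $b^2\varepsilon$ of $b$ or $T$. Since $A'\ge a/b$, this happens on a set of times of measure at most $C\varepsilon$.

Averaging over an optimal coupling shows that $q-\tilde q$ and $M-\tilde M$ are bounded by $C\mathcal W$, both in $L^1(\Ictrl)$ and in $L^\infty(\Iint)$. Both controls lie in $[0,m_{\max}b/a]$, and
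\[
q\,(u_P-u_{\tilde P})=M-\tilde M+(\tilde q-q)\,u_{\tilde P}.
\]
The first estimate follows because $q\ge a/b$ on $\Iint$. The second follows from Theorem~\ref{thm:opt} and $|u_P-u_{\tilde P}|^2\le C|u_P-u_{\tilde P}|$.
\end{proof}

For $L,m_{\max}>0$, the linear order of the excess cost is optimal here as well. Indeed, $\mathcal X$ contains the constant velocities of Theorem~\ref{thm:low}(b), paired with a small multiple of $m(s)=s$.

\section{Summary of the analytical results}\label{sec:sum}

Table~\ref{tab} lists the worst-case orders of the excess cost under (H1)--(H4). The first row is the interior estimate of \cite{GS26}. The other rows concern the full objective and combine Theorems~\ref{thm:main} and~\ref{thm:low}.

\begin{table}[ht]
\centering
\caption{Order of the excess cost when the true and the assumed law are at distance $\varepsilon$. The upper bounds place no condition on the assumed law.}\label{tab}
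\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llccc}
\toprule
Objective & True law & $W_1$ & $W_2$ & $W_\infty$\\
\midrule
interior & arbitrary & $\varepsilon^2$ & $\varepsilon^2$ & $\varepsilon^2$\\
full & arbitrary & $\varepsilon$ & $\varepsilon$ & $\varepsilon$\\
full & bounded density & $\varepsilon$ & $\varepsilon^{4/3}$ & $\varepsilon^2$\\
full & $\mathcal P_\gamma(K,k)$, $2<\gamma<\infty$ & $\varepsilon^{1+1/\gamma}$ & $\varepsilon^{\frac43(1+1/\gamma)}$ & $\varepsilon^2$\\
full & density bounded above and below & $\varepsilon^{3/2}$ & $\varepsilon^2$ & $\varepsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

The two approximation strategies react differently to the layers. For bounded densities, time discretization keeps its interior order (Proposition~\ref{prop:disc}). The mean-velocity proxy does not, since the squared variance is replaced by the third absolute central moment (Proposition~\ref{prop:proxy}).

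\section{Conclusion}\label{sec:con}

For a constant random velocity independent of the demand and a Lipschitz mean demand, we have determined the worst-case cost of a misspecified velocity law on the whole control horizon. Whenever this cost is larger than quadratic, the loss comes from the temporal boundary layers. It depends on the Wasserstein order and on the mass that the true law places near its extreme values. The plug-in control attains the best possible order in each class considered.

For time-dependent velocities we have obtained the optimal control and a sharp linear bound for Lipschitz paths, but no analogue of the classes $\mathcal P_\gamma$. Finding such classes remains open, as does the treatment of networks and of the nonlocal model studied numerically in \cite{GS26}.

\end{document}
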